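\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}

\title{How Many Cases Does a Local-Area Transmission Model Need?\\
A Logarithmic Threshold under Moment Restrictions on a Latent Autoregressive Reproduction Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early in an outbreak, the effects of local factors on transmission are estimated by pooling short series of small counts from many counties. We study what such data can reveal in a time-since-infection model whose log reproduction number follows a latent first-order autoregression with covariates. Counts are conditionally Poisson, counties are independent, the design is nondegenerate, and covariates and log reproduction numbers are bounded. The regression errors are restricted only through conditional moments. With $n$ counties and at most $n$ days, the answer depends on whether a county-day has more or fewer than order $\log n$ expected cases. On days above a large multiple of this level, an explicit corrected quasi-score estimator is asymptotically normal and matches the estimator that observes the reproduction numbers. No stationarity is needed. If the autoregressive coefficient is nonzero, days below a small multiple of this level carry asymptotically no information about small changes in the coefficients. For a fixed number of days, it follows that the root-$n$ rate is attainable with $C\log n$ initial cases per county, whereas with $o(\log n)$ cases consistent estimators exist but no polynomial rate is attainable. Near laws with i.i.d.\ covariates and errors, one initial case and growth rate $r>0$, the threshold for root-$n$ estimation is $r^{-1}\log\log n$ days. Beyond it, and up to $\sqrt n$ days, the estimator attains the local asymptotic minimax bound.
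\end{abstract}

\section{Introduction}

In the first weeks of an epidemic, no single location has been observed long enough to show how weather, mobility or policy affect transmission. The usual remedy is to compare many locations. Most of them have only a few cases a day, so the analyst must decide which counties to keep and how long to wait. These decisions are commonly made by a rule of thumb about minimum incidence. Behind them is a statistical question: can a large number of small counts replace a few large ones?

We study this question in time-since-infection (TSI) models (Cori et al., 2013; Quick, Dey and Lin, 2021). If $I_{it}$ is the number of new infections in county $i$ on day $t$, its conditional mean is
\begin{equation}\label{tsi}
\mu_{it}=R_{it}\Lambda_{it},\qquad \Lambda_{it}=\sum_{s=1}^{t}\omega_sI_{i,t-s},
\end{equation}
where $R_{it}$ is the reproduction number and $\omega$ is a known infectiousness profile. Shi, Morris, Rubin and Huang (2022) regress $\log R_{it}$ on local covariates and on its own past. They add an error term of unspecified distribution and fit the model to 808 US counties. Their limit theorem covers one county and no error term. With the error term present, they leave consistency open, and conjecture that a proof would need $\log(R_{it}\Lambda_{it})$ to be stationary and uniformly ergodic.

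The difficulty is that the regressor $\log R_{i,t-1}$ is random and is seen only through one count. Related theory does not face this problem. Zeger (1988) and Davis, Dunsmuir and Wang (2000) take the latent process to be stationary and unrelated to the covariates, which determines the marginal mean. Bong, Ventura and Wasserman (2023) prove asymptotic normality in a renewal model with deterministic latent infections. Bonhomme, Dano and Graham (2025) characterize exact moment conditions for panels with feedback, in which the latent variable is constant over time. Dhaene and Weidner (2023) construct approximate moment conditions when exact ones are unavailable. Fathallah (2026) studies how exposure and sample size jointly limit the estimation of a Poisson mixing density.

In this paper we treat the first-order model with independent counties, conditionally Poisson counts, bounded covariates and bounded log reproduction numbers. The errors are restricted through conditional moments and are not assumed independent. There are two main results.

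First, days with more than $C\log n$ expected cases are as useful as days on which $R_{it}$ is observed. We give an explicit estimator that uses these days and is asymptotically normal when they are numerous and their design is nondegenerate (Theorem \ref{thm:upper}). Outbreaks may grow or die out, and covariates may respond to earlier cases. Stationarity is therefore not needed for consistent estimation in this model.

Second, if the autoregressive coefficient is nonzero, days with fewer than $c\log n$ expected cases cannot detect a change in the coefficients of size $n^{-\kappa}/N$, where $N$ is the number of days and $c$ depends on $\kappa>0$ (Theorem \ref{thm:hide}). This holds for every procedure, even if any fixed number of error moments is known. When few days fall between the two levels, the bounds agree in their constants and the estimator is efficient (Theorem \ref{thm:eff}). Section \ref{sec:app} converts these results into the number of cases and the number of days that an early analysis needs.

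Several tools are borrowed. The estimator is an approximate corrected score in the sense of Stefanski (1989) and Nakamura (1990), built from the gamma-ratio and digamma statistics of Grassberger (1988). Polynomial approximation and moment matching are standard for nonsmooth functionals of independent observations (Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). Moment matching does not apply directly here, because a change in the law of $R_{it}$ passes to later days through both the autoregression and \eqref{tsi}. The main new step is a process defined by signed transition kernels. It cancels these effects day by day and keeps every conditional moment restriction exact, and its marginal law turns out to be a probability law.

\section{Method}

This section specifies the model, the estimator and its standard errors.

\subsection{A local-area model with a latent reproduction number}

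We observe counts $I_{i0},\dots,I_{iN}$ and covariate vectors $Z_{i1},\dots,Z_{iN}$ for counties $i=1,\dots,n$, where $2\le N\le n$. The profile $\omega$ is a fixed probability vector with finite support and $\omega_1>0$. The history of county $i$ is described by $\sigma$-fields $\mathcal H_{i1}\subset\mathcal G_{i1}\subset\mathcal H_{i2}\subset\mathcal G_{i2}\subset\cdots$. The field $\mathcal H_{it}$ contains the counts before day $t$, the reproduction numbers up to day $t$ and the covariates up to day $t+1$. The field $\mathcal G_{it}$ also contains $I_{it}$. The model is
\begin{align}
&I_{it}\mid\mathcal H_{it}\sim\mathrm{Poisson}(R_{it}\Lambda_{it}),&&1\le t\le N,\label{pois}\\
&\log R_{it}=Z_{it}^T\beta+\theta\log R_{i,t-1}+\epsilon_{it},\qquad
\E(e^{\epsilon_{it}}\mid\mathcal G_{i,t-1})=1,&&2\le t\le N.\label{ar}
\end{align}
The law of $R_{i1}$ is unspecified. We write
\[
\gamma=(\beta^T,\theta)^T,\qquad x_{it}=(Z_{it}^T,\log R_{i,t-1})^T,\qquad \xi_{it}=e^{\epsilon_{it}} .
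\]

The restriction in \eqref{ar} is the one that Shi et al.\ (2022) use for bias correction. Here it is conditional on the full past, and its constant is absorbed into the intercept in $Z_{it}$. Counts are overdispersed through $\xi_{it}$. The covariate $Z_{it}$ may depend in any way on counts up to day $t-2$ and on reproduction numbers up to day $t-1$.

Fix a constant $B\ge1$ and a compact convex parameter set $\Theta$ on which $|\theta|<1$.

\begin{condition}\label{c1}
Counties are independent and satisfy \eqref{pois} and \eqref{ar}. Almost surely $|Z_{it}|\le B$, $|\log R_{it}|\le B$ and $\var(\xi_{it}\mid\mathcal G_{i,t-1})\ge1/B$. The ball of radius $1/B$ around the true parameter lies in $\Theta$.
\end{condition}

Counties need not be identically distributed. Limits are taken as $n\to\infty$, and both $N$ and the law of the data may change with $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

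\subsection{Estimation}

Choose a level $L$ and let $S_{it}=\one(\Lambda_{i,t-1}\ge L)$. Sums over $(i,t)$ run over $1\le i\le n$ and $2\le t\le N$. An oracle who observed the reproduction numbers could minimize the gamma quasi-likelihood criterion
\begin{equation}\label{oracle}
\mathcal C^{o}(\gamma)=\sum_{i,t}S_{it}\big\{R_{it}\,e^{-Z_{it}^T\beta}R_{i,t-1}^{-\theta}+Z_{it}^T\beta+\theta\log R_{i,t-1}\big\}.
\end{equation}
Call its minimizer over $\Theta$ the oracle estimator $\hat\gamma^{o}$. We replace each latent quantity in \eqref{oracle} by a statistic whose bias is exponentially small in the expected count. With $\psi=\Gamma'/\Gamma$, let
\begin{multline}\label{crit}
\mathcal C(\gamma)=\sum_{i,t}S_{it}\one(I_{i,t-1}\ge1)\bigg\{\frac{I_{it}}{\Lambda_{it}}\,e^{-Z_{it}^T\beta}\,
\frac{\Lambda_{i,t-1}^{\theta}\,I_{i,t-1}!}{\Gamma(I_{i,t-1}+1+\theta)}\\
+Z_{it}^T\beta+\theta\big[\psi(I_{i,t-1}+1)-\log\Lambda_{i,t-1}\big]\bigg\}.
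\end{multline}
The proposed estimator $\hat\gamma$ is any minimizer of $\mathcal C$ over $\Theta$. Each ratio is defined, because $\Lambda_{it}\ge\omega_1I_{i,t-1}$. The indicator $S_{it}$ is determined before $I_{i,t-1}$ is drawn, so the selection of days does not distort the Poisson law on which the correction relies.

\subsection{Uncertainty quantification}

Let $\hat R_{it}$ be $I_{it}/\Lambda_{it}$ clipped to $[e^{-B},e^{B}]$, with $\hat R_{it}=1$ if $\Lambda_{it}=0$. Put $\hat x_{it}=(Z_{it}^T,\log\hat R_{i,t-1})^T$ and
\[
\hat J=\sum_{i,t}S_{it}\hat x_{it}\hat x_{it}^T,\qquad
\hat V=\sum_{i,t}S_{it}\hat x_{it}\hat x_{it}^T\big(\hat R_{it}e^{-\hat\gamma^T\hat x_{it}}-1\big)^2 .
\]
Wald intervals are based on the covariance estimate $\hat J^{-1}\hat V\hat J^{-1}$.

\section{Properties of the Estimator and Limits of Estimation}

The results are stated in terms of the expected number of county-days above a level and their design matrix,
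\[
\cE(L)=\sum_{i,t}\P(\Lambda_{i,t-1}\ge L),\qquad
J(L)=\sum_{i,t}\E\big[\one(\Lambda_{i,t-1}\ge L)\,x_{it}x_{it}^T\big].
\]
We omit the argument when it is the level used in \eqref{crit}.

\subsection{Asymptotic properties}

\begin{condition}\label{c2}
$L\ge4e^{B}\log n$, $\cE/N\to\infty$, and the smallest eigenvalue of $J/\cE$ is bounded away from zero.
\end{condition}

\begin{thm}[Oracle equivalence]\label{thm:upper}
Along any sequence of laws satisfying Conditions \ref{c1} and \ref{c2}, with true parameter $\gamma_0$, we have $\hat\gamma-\hat\gamma^{o}=o_P(\cE^{-1/2})$ and
\begin{equation}\label{lin}
\hat\gamma-\gamma_0=J^{-1}\sum_{i,t}S_{it}x_{it}(\xi_{it}-1)+o_P(\cE^{-1/2})=O_P(\cE^{-1/2}).
\end{equation}
Moreover, $\hat V^{-1/2}\hat J(\hat\gamma-\gamma_0)\overset{d}{\longrightarrow}\mathcal N(0,\Id)$.
\end{thm}

Over a short window in which transmission does not react to the counts, a similar equivalence holds for any analytic estimating function. The next result does not assume \eqref{ar}.

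\begin{thm}[Other specifications]\label{thm:transfer}
Fix $N$. Suppose that counties are independent, $|\log R_{it}|\le B$, and \eqref{pois} holds with the whole paths $R_i=(R_{it})_{t\le N}$ and $Z_i=(Z_{it})_{t\le N}$ included in $\mathcal H_{i1}$. Let $g(z,Z;\gamma)$ be analytic in $(z,\gamma)$ for $\operatorname{Re}z_1,\dots,\operatorname{Re}z_N>0$ and $\gamma$ in a complex neighborhood of $\Theta$, and bounded on compact sets uniformly in $Z$. There is a constant $C=C(B,N,\omega_1)$ such that, if every $I_{i0}\ge C\log n$, there are statistics $\hat g_i(\gamma)$ computed from county $i$ with
\[
\sup_{\gamma\in\Theta}\Big|n^{-1/2}\sum_{i=1}^n\big\{\hat g_i(\gamma)-g(R_i,Z_i;\gamma)\big\}\Big|=O_P\big\{(\log n)^{-1/2}\big\}.
\]
The same bound holds for each derivative in $\gamma$.
\end{thm}

This covers the estimating functions of higher-order autoregressions. It also covers the differences $R_{it}e^{-\gamma^Tx_{it}}-R_{i,t-1}e^{-\gamma^Tx_{i,t-1}}$, which remove county-specific intercepts (Chamberlain, 1992; Wooldridge, 1997). Both theorems are proved in Section A of the Supplementary Materials.

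\subsection{The information in small counts}

We now ask whether the discarded days could have been used. Lower bounds are proved around laws of the following kind.

\begin{condition}[Reference law]\label{c3}
The law $P^*$ satisfies Condition \ref{c1} with a fixed parameter $\gamma^*$. This parameter has $\theta^*\ne0$ and is at distance more than $1/B$ from the boundary of $\Theta$. Also $\log R_{i1}=Z_{i1}^T\beta^*+\epsilon_{i1}$. The errors $\epsilon_{it}$, $t\ge1$, are i.i.d.\ and independent of all covariates and initial counts. Their fixed density $f$ vanishes outside a compact interval, is bounded away from $0$ and $\infty$ on it, and gives $\tau^2=\var(\xi_{it})>1/B$. Counts follow \eqref{pois} given all covariates and errors.
\end{condition}

The covariates may be deterministic or random. For $k\ge0$, let $\mathcal P_k$ be the class of laws that satisfy Condition \ref{c1} and
\[
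\E(\epsilon_{it}^{\,j}\mid\mathcal G_{i,t-1})=\int u^jf(u)\,du,\qquad 1\le j\le k,\quad 2\le t\le N .
\]
Thus $\mathcal P_0$ is the model of Theorem \ref{thm:upper}. In $\mathcal P_2$ the errors also have a known constant mean and variance. These are the moment restrictions in the Gauss--Markov assumption of Shi et al.\ (2022). Unlike that assumption, no $\mathcal P_k$ requires the errors to be independent over time.

\begin{thm}[Small counts are uninformative]\label{thm:hide}
Let $P^*$ satisfy Condition \ref{c3}, and fix $k\ge0$ and $\kappa>0$. There are $c,C>0$ such that the following holds for all large $n$. For every $\gamma$ with $\delta=|\gamma-\gamma^*|\le n^{-\kappa}/N$, there is a law $P_\gamma\in\mathcal P_k$ with parameter $\gamma$ such that the laws of the observed data satisfy
\begin{equation}\label{tv}
d_{TV}\big(P_\gamma^{\rm obs},P^{*\rm obs}\big)\le C\delta\,\cE(c\log n)^{1/2}+1/n,
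\end{equation}
where $\cE$ is computed under $P^*$. The covariates and initial counts have the same law under $P_\gamma$ and $P^*$. For each single county, the density of $P_\gamma$ with respect to $P^*$ is uniformly $1+o(1)$.
\end{thm}

The days below $c\log n$ do not appear on the right of \eqref{tv}, however many there are. The reason is that Poisson probabilities are power series in $R$, so small counts measure only the low integer moments of $R$. The autoregression involves the fractional power $R^\theta$, whose mean can be moved while the first $M$ integer moments stay fixed. The perturbation needed grows like $C^M$, so a polynomially small change in $\gamma$ allows $M$ of order $\log n$. The assumption $\theta^*\neq0$ matters: when $\theta$ is known to be zero, ordinary Poisson regression has an unbiased score at every count level.

\begin{thm}[Efficiency]\label{thm:eff}
Let $P^*$ satisfy Conditions \ref{c2} and \ref{c3}. Suppose that $\cE(L)\ge N^2n^{\kappa}$ for some $\kappa>0$, and that $\cE(c\log n)/\cE(L)\to1$ for every $c\in(0,1)$. Then there are laws $P_h\in\mathcal P_0$ with parameters $\gamma_h=\gamma^*+\tau J^{-1/2}h$ such that, for every estimator $\tilde\gamma$ and every bounded continuous bowl-shaped loss $\ell$,
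\[
\sup_{H>0}\ \liminf_{n\to\infty}\ \sup_{|h|\le H}\E_{P_h}\,\ell\big\{\tau^{-1}J^{1/2}(\tilde\gamma-\gamma_h)\big\}\ \ge\ \E\,\ell\{\mathcal N(0,\Id)\}.
\]
Equality holds for $\tilde\gamma=\hat\gamma$.
\end{thm}

If $R_{it}$ were observed, each day would contribute $\tau^{-2}\E x_{it}x_{it}^T$ to the information, as in Chamberlain (1987). Under the hypotheses of Theorem \ref{thm:eff}, days above the threshold contribute this full amount, and the other days contribute nothing to first order. The proofs are in Section B.

\section{Application to the Early Phase of an Outbreak}\label{sec:app}

We apply the results to two sampling schemes. The proofs are in Section C.

\subsection{The number of cases needed}

Fix $N\ge2$ and $k\ge0$, and let $\lambda=\lambda_n\ge1$ be an integer. Let $\mathcal P_k(\lambda)$ consist of the laws in $\mathcal P_k$ with $I_{i0}=\lambda$ for all $i$ and $n^{-1}\sum_i\E x_{i2}x_{i2}^T\succeq B^{-1}\Id$. We take $B$ large enough that this class contains a reference law for which the last bound holds with $2B^{-1}$. The minimax error is
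\[
\mathcal R_n=\inf\Big\{\delta:\ \inf_{\tilde\gamma}\sup_{P\in\mathcal P_k(\lambda)}P\big(|\tilde\gamma-\gamma(P)|>\delta\big)\le1/4\Big\}.
\]

\begin{thm}[Threshold in cases]\label{thm:cases}
There are constants $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] For every $\lambda\ge1$, $\mathcal R_n\le\exp\{-c\log n/\log(e+\lambda^{-1}\log n)\}$. In particular, $\mathcal R_n\to0$.
\item[(b)] If $\lambda\ge C\log n$, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$, and $\hat\gamma$ with $L=4e^B\log n$ attains this rate.
\item[(c)] For every $\kappa>0$ there is $c_\kappa>0$ such that $\lambda\le c_\kappa\log n$ implies $\mathcal R_n\ge n^{-\kappa}$.
\end{enumerate}
Hence a polynomial rate is attainable if and only if $\liminf\lambda/\log n>0$.
\end{thm}

\subsection{The number of days needed}

Now let every county start from one case. Consider a reference law in which the $Z_{it}$ are i.i.d.\ with a fixed distribution and $\E Z_{it}Z_{it}^T$ is nonsingular. Let $p$ be the probability that a county's outbreak, continued indefinitely, never ends. Define the growth rate
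\[
r=\lim_{t\to\infty}t^{-1}\,\E\log\E(I_{it}\mid R_{i1},\dots,R_{it}).
\]
The proof shows that the limit exists, and that $p>0$ when $r>0$.

\begin{thm}[Threshold in days]\label{thm:days}
In this setting suppose that $r>0$, $N\le n^{1/2}$ and $N/\log\log n\to T\in(0,\infty]$. Take $L=4e^B\log n$.
\begin{enumerate}
\item[(a)] If $T>1/r$, then
\[
\cE=\{1+o(1)\}\,np\,\big(N-r^{-1}\log\log n\big),
\]
and the conclusions of Theorems \ref{thm:upper} and \ref{thm:eff} hold.
\item[(b)] If $T<1/r$, then $\hat\gamma-\gamma^*=O_P(n^{-1/2+o(1)})$ under $P^*$, but root-$n$ estimation near $P^*$ is impossible. Specifically, there is $c>0$ such that, for every $k$ and every $\gamma$ with $|\gamma-\gamma^*|\le n^{-1/2}(\log n)^{c}$, some $P_\gamma\in\mathcal P_k$ with parameter $\gamma$ has $d_{TV}(P_\gamma^{\rm obs},P^{*\rm obs})\to0$.
\end{enumerate}
\end{thm}

Thus the first $r^{-1}\log\log n$ days, and the counties in which the outbreak dies out, are lost to every estimator to first order. All remaining days count in full.

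\section{Discussion}

When the reproduction number is latent and persistent, and its errors are restricted only by moments, adding counties does little to make up for small counts. A minimum-incidence rule is then more than a convenience. If it is based on the earlier infection potential, set at order $\log n$, and combined with the correction in \eqref{crit}, it loses no information to first order under the conditions of Theorem \ref{thm:eff}.

The lower bound uses the freedom of the error law, beyond its specified moments, to depend on the past and on the covariates. It does not apply when the errors are known to be independent over time, or when the covariates are known to be randomized. A precise estimate from uniformly small counts must therefore rest on an additional assumption, such as one of these.

Several questions remain. The threshold in days has a sharp constant, but the threshold in cases is determined only up to a constant factor. The level $4e^B\log n$ was chosen to simplify the proofs, and we have not studied finite-sample tuning. The results assume bounded log reproduction numbers and a known profile $\omega$, and they do not model reporting delays or under-ascertainment explicitly. Finally, we establish consistency for a new estimator and make no claim about the iterative algorithm of Shi et al.\ (2022).

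\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bong, H., Ventura, V. and Wasserman, L. (2023). Frequentist inference for semi-mechanistic epidemic models with interventions. arXiv:2309.10792.
\item Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \emph{J. Bus. Econom. Statist.} 10, 20--26.
\item Cori, A., Ferguson, N. M., Fraser, C. and Cauchemez, S. (2013). A new framework and software to estimate time-varying reproduction numbers during epidemics. \emph{Amer. J. Epidemiol.} 178, 1505--1512.
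\item Davis, R. A., Dunsmuir, W. T. M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} 87, 491--505.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\item Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.
\item Grassberger, P. (1988). Finite sample corrections to entropy and dimension estimates. \emph{Phys. Lett. A} 128, 369--373.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61, 2835--2885.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
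\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. \emph{Biometrika} 77, 127--137.
\item Quick, C., Dey, R. and Lin, X. (2021). Regression models for understanding COVID-19 epidemic dynamics with incomplete data. \emph{J. Amer. Statist. Assoc.} 116, 1561--1577.
\item Shi, J., Morris, J., Rubin, D. and Huang, J. (2022). Early-phase local-area model for pandemics using limited data: A SARS-CoV-2 application. arXiv:2212.08282.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. \emph{Econometric Theory} 13, 667--678.
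\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\item Zeger, S. L. (1988). A regression model for time series of counts. \emph{Biometrika} 75, 621--629.
\end{list}

\appendix
\bigskip
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proofs of theorems in Section 3.1}

We use one consequence of Cauchy's formula several times. If a random function $D$ is analytic near a fixed compact complex neighborhood $\Theta^+$ of $\Theta$, then for each fixed partial derivative $\partial$, including the one of order zero,
\begin{equation}\label{cauchy}
\Big\|\sup_{\Theta}|\partial D|\Big\|_2\le C\sup_{\gamma\in\Theta^+}\|D(\gamma)\|_2 .
\end{equation}
Indeed, $\sup_\Theta|\partial D|\le C\int_{\Theta^+}|D|$, and Minkowski's inequality applies. We always take $\Theta^+$ inside $\{|\operatorname{Re}\theta|<1\}$.

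\begin{lem}\label{lem:gamma}
Let $Y\sim\mathrm{Poisson}(\mu)$ with $\mu\ge1$, and let $A_u=\one(Y\ge1)\,\mu^uY!/\Gamma(Y+1+u)$. Uniformly for $u$ in a compact subset of $\{|\operatorname{Re}u|<1\}$,
\[
|\E A_u-1|\le Ce^{-\mu/2},\qquad \E|A_u-1|^2\le C/\mu,\qquad \E\big(|A_u|^2/Y;\,Y\ge1\big)\le C/\mu .
\]
The derivative at zero, $A_0'=\one(Y\ge1)\{\log\mu-\psi(Y+1)\}$, satisfies $|\E A_0'|\le Ce^{-\mu/2}$ and $\E|A_0'|^2\le C/\mu$.
\end{lem}

\begin{proof}
The series for the incomplete gamma function gives
\[
\E A_u=\sum_{j\ge1}\frac{e^{-\mu}\mu^{j+u}}{\Gamma(j+1+u)}=1-\frac1{\Gamma(1+u)}\int_\mu^\infty v^ue^{-v}\,dv,
\]
which proves the first bound. By Stirling's formula, $A_u=(\mu/Y)^u\{1+O(1/Y)\}$ for $Y\ge1$. On the event $\mu/2\le Y\le2\mu$ this gives $|A_u-1|\le C(|Y-\mu|+1)/\mu$. The complement has probability at most $2e^{-c\mu}$, and $|A_u|\le C(\mu+Y)$ always. The second and third bounds follow by the Cauchy--Schwarz inequality. The bounds for $A_0'$ follow from Cauchy's formula applied to $A_u-1$ on $|u|=1/2$.
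\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: the two criteria are close.} Let $D=\mathcal C-\mathcal C^o$. Fix $(i,t)$ with $S_{it}=1$, drop the index $i$, and define $A_u$ from $Y=I_{t-1}$ and $\mu=\mu_{t-1}\ge e^{-B}L$. Since $R_t=e^{\gamma_0^Tx_t}\xi_t$, the corresponding term of $D(\gamma)$ is $d_1+d_2+d_3$, where
\begin{align*}
d_1&=e^{-\gamma^Tx_t}A_\theta\,(I_t/\Lambda_t-R_t),\\
d_2&=e^{(\gamma_0-\gamma)^Tx_t}(A_\theta-1)(\xi_t-1),\\
d_3&=e^{(\gamma_0-\gamma)^Tx_t}(A_\theta-1)+\gamma^Tx_t(A_0-1)-\theta A_0' ,
\end{align*}
and $d_1=0$ if $Y=0$. We have $\E(d_1\mid\mathcal H_t)=0$ and $\E(d_2\mid\mathcal G_{t-1})=0$. Because $x_t$, $\mu$ and $S_t$ are $\mathcal H_{t-1}$-measurable, Lemma \ref{lem:gamma} gives
\[
|\E(d_3\mid\mathcal H_{t-1})|\le Ce^{-\mu/2}\le Cn^{-2}.
\]
The lemma also gives $\E(|d_j|^2\mid\mathcal H_{t-1})\le C/L$ for $j=1,2,3$. For $d_1$ this uses $\var(I_t/\Lambda_t\mid\mathcal H_t)\le e^B/(\omega_1Y)$. After $d_3$ is centered, each of the three families is a martingale difference sequence within a county, and counties are independent. As there are at most $n^2$ terms, $\|D(\gamma)\|_2\le C(\cE/L)^{1/2}+C$ uniformly on $\Theta^+$. By \eqref{cauchy},
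\begin{equation}\label{gradD}
\sup_\Theta|\nabla D|=o_P(\cE^{1/2}).
\end{equation}

\emph{Step 2: the two minimizers are close.} If the variables $W_{it}$ are uniformly bounded and depend on county $i$ only, then
\begin{equation}\label{lln}
\var\Big(\sum_{i,t}S_{it}W_{it}\Big)\le C\sum_i\E\Big(\sum_tS_{it}\Big)^2\le CN\cE=o(\cE^2).
\end{equation}
Hence $\sum S_{it}x_{it}x_{it}^T=J+o_P(\cE)$. The Hessian of $\mathcal C^o$ is $\sum S_{it}x_{it}x_{it}^TR_{it}e^{-\gamma^Tx_{it}}$, so with probability tending to one it is at least $c\cE\,\Id$ throughout $\Theta$. On this event,
\begin{equation}\label{convex}
\tfrac12c\cE|\hat\gamma-\hat\gamma^o|^2\le\mathcal C^o(\hat\gamma)-\mathcal C^o(\hat\gamma^o)\le D(\hat\gamma^o)-D(\hat\gamma)\le|\hat\gamma-\hat\gamma^o|\sup_\Theta|\nabla D| .
\end{equation}
With \eqref{gradD}, this proves $\hat\gamma-\hat\gamma^o=o_P(\cE^{-1/2})$.

\emph{Step 3: the limit law.} The score $U=-\nabla\mathcal C^o(\gamma_0)=\sum S_{it}x_{it}(\xi_{it}-1)$, ordered county by county, is a martingale with bounded increments. Its covariance $V$ satisfies $J/B\preceq V\preceq CJ$. Strong convexity gives $\hat\gamma^o-\gamma_0=O_P(\cE^{-1/2})$, so $\hat\gamma^o$ is an interior point with probability tending to one. By \eqref{lln}, the Hessian is $J+o_P(\cE)$ between $\gamma_0$ and $\hat\gamma^o$. This proves \eqref{lin}.

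Also by \eqref{lln}, the conditional covariances of the increments of $U$ sum to $V+o_P(\cE)$. A martingale array whose increments tend uniformly to zero, and whose conditional variances sum to $1+o_P(1)$, is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). Thus $V^{-1/2}U\to\mathcal N(0,\Id)$ in distribution.

Finally, $\E\{S_{it}(|\hat R_{i,t-1}-R_{i,t-1}|+|\hat R_{it}-R_{it}|)\}\le CL^{-1/2}\E S_{it}$, by the Poisson variance formula and $\Lambda_{it}\ge\omega_1I_{i,t-1}$. The summands of $\hat J$ and $\hat V$ are Lipschitz in $(\hat R_{i,t-1},\hat R_{it},\hat\gamma)$. So \eqref{lln} gives $\hat J=J+o_P(\cE)$ and $\hat V=V+o_P(\cE)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Put $z_0=e^B$, and fix $e^B-e^{-B}=\varrho_0<\varrho_1<\varrho_2<e^B$. Expand
\[
g(z,Z;\gamma)=\sum_{j\in\mathbb N^N}c_j(Z,\gamma)\prod_t(z_t-z_0)^{j_t}.
\]
Cauchy's estimate gives $|c_j|\le C\varrho_2^{-|j|}$ for $\gamma$ in a small $\Theta^+$, where $|j|=\sum_t j_t$. Since $|R_{it}-z_0|\le\varrho_0$, truncation to $\max_tj_t\le M=\lceil C_1\log n\rceil$ changes $g(R_i,Z_i;\gamma)$ by $O(1/n)$ if $C_1$ is large.

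For $Y\sim\mathrm{Poisson}(R\Lambda)$, define statistics $H_m(Y,\Lambda)$ by $\sum_mH_ms^m/m!=e^{-z_0s}(1+s/\Lambda)^Y$. The product of this generating function at $s$ and at $s'$ has mean $\exp\{(R-z_0)(s+s')+Rss'/\Lambda\}$. Hence $\E H_m=(R-z_0)^m$ and
\[
\var H_m=\sum_{l=1}^m\binom ml^2l!\,(R/\Lambda)^l(R-z_0)^{2(m-l)}\le(\varrho_0^2+mR/\Lambda)^m-\varrho_0^{2m}.
\]
Let $L=C_2M$ with $C_2$ large. For $m\le M$ and $\Lambda\ge L$, we obtain $\E H_m^2\le\varrho_1^{2m}$ and $\var H_m\le Cm^2\varrho_1^{2m}/L$.

Let $\hat g_i$ be the truncated series with $(z_t-z_0)^{j_t}$ replaced by $H_{j_t}(I_{it},\Lambda_{it})$, and set $\hat g_i=0$ if some $\Lambda_{it}=0$. Define $\tilde g_i$ from the same series, but keep the true value $(R_{it}-z_0)^{j_t}$ on days with $\Lambda_{it}<L$. Condition on $(R_i,Z_i)$ and replace the factors one day at a time. Each product in $\tilde g_i$ is then unbiased, with standard deviation at most $C|j|\varrho_1^{|j|}L^{-1/2}$. Summing over $j$ shows that $\tilde g_i-g(R_i,Z_i;\gamma)$ has mean $O(1/n)$ and standard deviation $O(L^{-1/2})$. Independence and \eqref{cauchy} give the theorem for $\tilde g_i$.

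If $I_{i,t-1}\ge K$, then $I_{it}\ge\omega_1e^{-B}K/2$ except with probability $\exp(-\omega_1e^{-B}K/8)$. Iterating $N$ times shows that, for $C$ large, all $\Lambda_{it}\ge L$ with probability tending to one. On that event $\hat g_i=\tilde g_i$ for every $i$.
\end{proof}

\section{Proofs of theorems in Section 3.2}

Let $[a_-,a_+]$ be the support of $f$. Since $\int e^uf(u)\,du=1$, we have $a_-<0<a_+$. Put $w=\min(|a_-|,a_+,1)/3$. In this section $\theta$ is close to $\theta^*$, so it is bounded away from the integers. We write $\|\nu\|$ for the total variation norm of a signed measure and $\boldsymbol\delta_x$ for a unit mass at $x$.

\begin{lem}\label{lem:nu}
Let $M\ge1$, $m=(k+2)(M+1)$ and $\eta=\pm w/m$, with either sign. For every real vector $\alpha=(\alpha_0,\dots,\alpha_k,\alpha_*)$ there is a signed measure $\nu$ on $\{0,\eta,\dots,(m-1)\eta\}$, linear in $\alpha$, such that $\|\nu\|\le C^M|\alpha|$ and
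\[
\int\zeta^je^{l\zeta}\,\nu(d\zeta)=\alpha_j,\qquad \int e^{(l+\theta)\zeta}\,\nu(d\zeta)=\alpha_*\qquad(0\le j\le k,\ 0\le l\le M).
\]
\end{lem}

\begin{proof}
Consider the function of period one
\[
T(a)=\sum_{j=0}^kc_j\sin^j(2\pi a)+c_*(1-\cos2\pi a)^{k+1}.
\]
The equations $T^{(j)}(0)=\alpha_j$ for $j\le k$ and $T(\theta)=\alpha_*$ form a triangular system whose diagonal is bounded away from zero. So they have a solution with coefficients $O(|\alpha|)$. The function $F(z)=T(\eta^{-1}\log z)$ is analytic on $|z-1|\le1/2$ and is bounded there by $C^m|\alpha|$.

Let $q(z)=\sum_{j<m}q_jz^j$ interpolate $F$ at the points $e^{l\eta}$, each with multiplicity $k+1$, and at the points $e^{(l+\theta)\eta}$, for $0\le l\le M$. These $m$ nodes are real and satisfy $|z-1|\le1/4$. By Cauchy's formula on $|z-1|=1/2$, a divided difference of order $j$ is at most $4^{j+1}C^m|\alpha|$. Newton's form of $q$ then gives $\sum_j|q_j|\le C^M|\alpha|$, with a larger $C$.

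Put $\nu=\sum_jq_j\boldsymbol\delta_{j\eta}$. The transform $\int e^{a\zeta}\nu(d\zeta)=q(e^{a\eta})$ agrees with $T(a)$ to order $k$ at $a=l$, and in value at $a=l+\theta$. The periodicity of $T$ gives the stated identities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hide}]
We work with one county, condition on its covariate path and initial count, and drop the index $i$. The law $P_\gamma$ will be the product over counties, with the covariate path included in $\mathcal H_1$. Write $\phi_1=Z_1^T\beta^*$ and $\phi_t(v)=Z_t^T\beta^*+\theta^*v$ for $t\ge2$. Set $M=\lfloor c_1\log n\rfloor$ and $L'=c_2\log n$. The small constants $c_1$ and $c_2$ are chosen below, in that order.

\emph{Step 1: a process with signed transition kernels.}
The functions $1,u,\dots,u^k,e^u$ are linearly independent on $[-w,w]$. Let $g_0,\dots,g_k,g_*$ be bounded functions supported there that form a dual basis under Lebesgue integration. For real $a$ and $\rho$, define
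\[
G(a,\rho)=\sum_{j=0}^k\Big\{\int(u+a)^jf(u)\,du\Big\}g_j+\rho\,g_*,\qquad f^\circ=f-G(0,1).
\]
The signed density $G(a,\rho)$ has the same moments of orders $0,\dots,k$ as $f$ shifted by $a$, and it integrates $e^u$ to $\rho$. The function $f^\circ$ integrates each of $1,u,\dots,u^k,e^u$ to zero.

We generate variables $(v_t,b_t,\zeta_t,I_t)$, where $b_t\in\{0,1\}$. The log reproduction number will be $y_t=v_t+\zeta_t$, while the counts will behave as though it were $v_t$. Put $b_0=\zeta_0=s_0=0$ and $\Delta_1=\Delta_{N+1}=0$, and let
\[
\Delta_t=Z_t^T(\beta-\beta^*)+(\theta-\theta^*)v_{t-1}\ \ (2\le t\le N),\qquad
\chi_t=\one(\Lambda_t<L'),\qquad s_t=\chi_t(\theta s_{t-1}+\Delta_t).
\]
Day $t$ consists of three transitions.
\begin{enumerate}
\item[(i)] Set $v_t=\phi_t(v_{t-1})+u_t$, where $u_t$ has the signed density
\[
K_t=(1-b_{t-1})f^\circ+G\big(\theta\zeta_{t-1}+\Delta_t-s_t,\ e^{\theta\zeta_{t-1}+\Delta_t}\big).
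\]
\item[(ii)] Give $(b_t,\zeta_t)=(0,0)$ weight one, and give $(b_t,\zeta_t)=(1,\zeta)$ weight $\chi_t\nu_t(\{\zeta\})$. Here $\nu_t$ is the measure of Lemma \ref{lem:nu} with
\[
\alpha_0=0,\qquad\alpha_j=s_t^j\ \ (1\le j\le k),\qquad\alpha_*=e^{-\Delta_{t+1}}-1 .
\]
We take $\eta<0$ if $u_t>0$, and $\eta>0$ otherwise.
\item[(iii)] Draw $I_t$ from the Poisson law with mean $\Lambda_te^{v_t+\zeta_t}$.
\end{enumerate}
Each transition has total mass one. Since $u_t\in[a_-,a_+]$, the path $v$ is a possible path under $P^*$, so $|v_t|\le B$. It follows that $|\Delta_t|+|s_t|\le C\delta$ and $\|\nu_t\|\le C^M\delta$. Let $P_\gamma$ be the resulting signed law of $(y_t,I_t)_{t\le N}$.

\emph{Step 2: $P_\gamma$ is a probability law.}
The residual of $y$ under $\gamma^*$ is
\[
y_t-\phi_t(y_{t-1})=u_t+\zeta_t-\theta^*\zeta_{t-1}.
\]
It lies in $[a_-,a_+]$. If $b_{t-1}=0$, this follows from the choice of sign in (ii). If $b_{t-1}=1$, each of the three terms is at most $w$ in absolute value. Thus $P_\gamma$ is concentrated on the support of $P^*$.

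The density of $P_\gamma$ at $(y,I)$ is a finite sum over the sequences $(b,\zeta)$, with $v=y-\zeta$. Divide it by the density of $P^*$. The Poisson factors cancel. The factor $K_t(u_t)/f\{y_t-\phi_t(y_{t-1})\}$ is $1+O(\delta)$ if $b_{t-1}=b_t=0$, and is $O(1)$ otherwise. Each day with $b_t=1$ affects at most two of these factors. It also contributes a sum over at most $2m$ atoms, each with weight at most $C^M\delta$ in absolute value. After enlarging $C$, we get
\[
\Big|\frac{dP_\gamma}{dP^*}-1\Big|\le(1+C^M\delta)^N-1 .
\]
Choose $c_1$ so that $C^M\le n^{\kappa/2}$. Since $N\delta\le n^{-\kappa}$, the right side is $O(n^{-\kappa/2})$. Hence $P_\gamma$ is a probability law, with the density bound stated in the theorem.

\emph{Step 3: $P_\gamma$ belongs to $\mathcal P_k$ and has parameter $\gamma$.}
For $t\ge2$, the residual under $\gamma$ is
\[
\epsilon_t=y_t-Z_t^T\beta-\theta y_{t-1}=u_t+\zeta_t-\theta\zeta_{t-1}-\Delta_t .
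\]
Transition (ii) integrates a polynomial in $\zeta_t$ of degree at most $k$ to its value at $s_t$, and it integrates $e^{\zeta_t}$ to one. The number $s_t$ is determined before $u_t$. So transition (i) then gives $\int u^jf(u)\,du$ for the integral of $\epsilon_t^j$, $j\le k$, and gives one for the integral of $e^{\epsilon_t}$.

These identities hold for every value of the earlier variables, and all later transitions have mass one. Multiplying by a bounded function of $(y_s,I_s)_{s<t}$ and integrating yields the conditional moment restrictions under $P_\gamma$. The same argument applied to (iii) yields \eqref{pois}. By Step 2, $|y_t|\le B$ and the conditional variance of $e^{\epsilon_t}$ is $\tau^2+o(1)>1/B$.

\emph{Step 4: the counts do not see $\zeta$.}
Define a probability law $Q_\gamma$ for $(v,I)$ as follows. The count $I_t$ is Poisson with mean $\Lambda_te^{v_t}$, and $u_t=v_t-\phi_t(v_{t-1})$ has conditional density
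\begin{equation}\label{ideal}
f^\circ+G\big(\theta s_{t-1}+\Delta_t-s_t,\ e^{(1-\chi_{t-1})\Delta_t}\big),
\end{equation}
where $\chi_0=1$. This density is $f\{1+O(\delta)\}$. It equals $f$ if $t=1$ or if $\chi_{t-1}=\chi_t=1$.

We compare $Q_\gamma$ with the signed law of $(v,I)$ from Step 1. The pair $(b_t,\zeta_t)$ enters only the transitions that produce $I_t$ and $u_{t+1}$. Summing it out gives a signed kernel for $(I_t,u_{t+1})$ given $(v_1,\dots,v_t,I_1,\dots,I_{t-1})$. If $\chi_t=0$, then $s_t=0$ and this kernel is that of $Q_\gamma$.

Suppose that $\chi_t=1$. Put $\mu=\Lambda_te^{v_t}\le e^BL'$ and $p_j(z)=e^{-\mu z}(\mu z)^j/j!$. At $I_t=j$, the kernel is
\begin{equation}\label{kernel}
p_j(1)f^\circ+\int p_j(e^\zeta)\,G\big(\theta\zeta+\Delta_{t+1}-s_{t+1},\ e^{\theta\zeta+\Delta_{t+1}}\big)\,(\boldsymbol\delta_0+\nu_t)(d\zeta).
\end{equation}
Here $s_{t+1}$ may depend on $j$, but it does not depend on $\zeta$. For $l\le M$, the measure $\boldsymbol\delta_0+\nu_t$ integrates $e^{l\zeta}\zeta^{j'}$ to $s_t^{j'}$ for $0\le j'\le k$, and it integrates $e^{l\zeta}e^{\theta\zeta}$ to $e^{-\Delta_{t+1}}$. Therefore, if $p_j$ is replaced by its Taylor polynomial of degree $M$ at $z=1$, expression \eqref{kernel} becomes exactly
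\[
p_j(1)\big\{f^\circ+G(\theta s_t+\Delta_{t+1}-s_{t+1},\,1)\big\},
\]
which is the kernel of $Q_\gamma$.

To bound the Taylor remainder, note that $p_j'=\mu(p_{j-1}-p_j)$, with $p_{-1}=0$. Hence $\sum_j|p_j^{(l)}(z)|\le(2\mu)^l$ for $z>0$. Since $|e^\zeta-1|\le1/2$, the remainders sum over $j$ to at most $\mu^{M+1}/(M+1)!$, and they vanish at $\zeta=0$. The two kernels thus differ in total variation norm by at most
\[
\delta\,C^M\big(e^{B+1}L'/M\big)^{M+1}\le\delta n^{-3},
\]
once $c_2\in(0,1)$ is small enough. On day $N$ the same bound applies to $I_N$ alone. Replacing the kernels one at a time shows that the two laws of $(v,I)$ differ by at most $(1+\delta n^{-3})^N-1\le2N\delta n^{-3}$. Their count marginals are both probability laws, so we may add the bounds over counties:
\begin{equation}\label{PQ}
d_{TV}\big(P_\gamma^{\rm obs},Q_\gamma^{\rm obs}\big)\le2n^{-2}.
\end{equation}

\emph{Step 5: the distance to $P^*$.}
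Identify $v_t$ with $\log R_t$ under $P^*$. By \eqref{ideal} and the chain rule for Kullback--Leibler divergence,
\[
\mathrm{KL}(P^*\,\|\,Q_\gamma)\le C\delta^2\sum_{i=1}^n\sum_{t=1}^NP^*(\Lambda_{it}\ge L').
\]
Choose $c<\omega_1c_2$ so small that a Poisson variable with mean at most $e^Bc\log n$ reaches $L'$ with probability at most $n^{-4}$. This is possible by the tail bound
\begin{equation}\label{tail}
\P\{\mathrm{Poisson}(\mu)\ge K\}\le(e\mu/K)^K\qquad(K>\mu).
\end{equation}
The terms with $t<N$ sum to at most $\cE(c\log n)$. If $\Lambda_{iN}\ge L'$, then $I_{it}\ge L'$ for some $0\le t<N$. Outside an event of probability $Nn^{-4}$, this forces $\Lambda_{it}\ge c\log n$ for some $1\le t<N$. So the whole sum is at most $2\cE(c\log n)+Nn^{-3}$. Pinsker's inequality and \eqref{PQ} give \eqref{tv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
For bounded $h$ and large $n$ we have $|\gamma_h-\gamma^*|\le n^{-\kappa/3}/N$. We use the preceding construction with $k=0$ and one change. When $\chi_{t-1}=0$, so that $b_{t-1}=\zeta_{t-1}=0$, we take
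\begin{equation}\label{tilt}
K_t(u)=f(u)\big\{1+(e^{\Delta_t}-1)(e^u-1)/\tau^2\big\}.
\end{equation}
This density has mass one, integrates $e^u$ to $e^{\Delta_t}$, and equals $f\{1+O(\delta)\}$. Steps 2--4 therefore apply without change. For $k=0$, the function $G(a,\rho)$ does not depend on $a$. So under $Q_h=Q_{\gamma_h}$, the density of $u_t$ is \eqref{tilt} when $\chi_{t-1}=0$ and is $f$ otherwise. Put $P_h=P_{\gamma_h}$.

Let $S'_{it}=\one(\Lambda_{i,t-1}\ge c_2\log n)$. By assumption, $\E\sum|S'_{it}-S_{it}|=o(\cE)$. Also $\Delta_{it}=\tau h^TJ^{-1/2}x_{it}=O(\cE^{-1/2})$. A Taylor expansion and \eqref{lln} give, under $P^*$ and along any bounded sequence of $h$,
\[
\log\frac{dQ_h}{dP^*}=\sum_{i,t}S'_{it}\log\big\{1+(e^{\Delta_{it}}-1)(\xi_{it}-1)/\tau^2\big\}=h^TW_n-\tfrac12|h|^2+o_P(1).
\]
Here $W_n=\tau^{-1}J^{-1/2}\sum S_{it}x_{it}(\xi_{it}-1)$ converges in distribution to $\mathcal N(0,\Id)$.

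For any sequence of experiments with such an expansion, the local asymptotic minimax risk for estimating $h$ is at least $\E\,\ell\{\mathcal N(0,\Id)\}$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This applies in particular to estimators that use only the observed data. By \eqref{PQ} and the boundedness of $\ell$, the bound passes from $Q_h$ to $P_h$.

Finally, \eqref{lin} states that $\tau^{-1}J^{1/2}(\hat\gamma-\gamma^*)=W_n+o_P(1)$ under $P^*$. By Le Cam's third lemma, $\tau^{-1}J^{1/2}(\hat\gamma-\gamma_h)$ converges to $\mathcal N(0,\Id)$ under $Q_h$ along every bounded sequence of $h$. By \eqref{PQ}, the same holds under $P_h$, which gives equality.
\end{proof}

\section{Proofs of theorems in Section 4}

\begin{proof}[Proof of Theorem \ref{thm:cases}]
(a) We use only days 1 and 2. Let $q_u(z)$ be $z$ times the Taylor polynomial of degree $M-1$ of $z^{-u-1}$ at $e^B$. Uniformly for complex $u$ in a compact set, the coefficients of $q_u$ are at most $C^M$, and $|q_u(z)-z^{-u}|\le Ce^{-cM}$ on $[e^{-B},e^B]$.

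Let $\hat q_{iu}$ be obtained from $q_u$ by replacing $z^j$ with $(I_{i1})_j/\Lambda_{i1}^j$, where $(Y)_j$ is the falling factorial. For $Y\sim\mathrm{Poisson}(\mu)$ we have $\E(Y)_j=\mu^j$ and $\E\{(Y)_j\}^2=\mu^j\E(Y+j)_j\le\mu^j(\mu+j)^j$. Since $\Lambda_{i1}=\omega_1\lambda$,
\[
\E(\hat q_{iu}\mid\mathcal H_{i1})=q_u(R_{i1}),\qquad \E|\hat q_{iu}|^2\le\{C(1+M/\lambda)\}^M .
\]
Take $M=\lfloor c_3\log n/\log(e+\lambda^{-1}\log n)\rfloor$, with $c_3$ so small that the last bound is at most $n^{1/2}$. Let $\check\gamma$ minimize
\[
\sum_i\Big\{\frac{I_{i2}}{\Lambda_{i2}}\,e^{-Z_{i2}^T\beta}\,\hat q_{i\theta}+Z_{i2}^T\beta-\theta\,\partial_u\hat q_{iu}\big|_{u=0}\Big\}
\]
over $\Theta$. The first term is read as zero when $I_{i1}=0$, in which case $\hat q_{i\theta}=0$.

Let $D$ be the difference between this criterion and the oracle criterion \eqref{oracle} formed from day 2 of all counties. The summands of $D$ are independent, with means $O(e^{-cM})$ and second moments $O(n^{1/2})$. By \eqref{cauchy}, $\sup_\Theta|\nabla D|=O_P(ne^{-cM}+n^{3/4})$. With probability tending to one, the oracle criterion has Hessian at least $cn\,\Id$, and its minimizer is within $O_P(n^{-1/2})$ of the true parameter. The argument of \eqref{convex} shows that $\check\gamma$ has error $O_P(e^{-cM}+n^{-1/4})$, uniformly over the class. Since $M\to\infty$ and $M\le c_3\log n$, this proves (a).

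(b) If $\omega_1\lambda\ge L$, then every $S_{i2}=1$. So $n\le\cE\le nN$ and $J\succeq nB^{-1}\Id$. Theorem \ref{thm:upper} holds along every sequence of laws in the class, which gives the upper bound.

For the lower bounds, note that the laws $P_\gamma$ of Theorem \ref{thm:hide} belong to $\mathcal P_k(\lambda)$ for large $n$, by their density bound. If two laws in the class have parameters $\delta$ apart and their observed data are at total variation distance less than $1/2$, then $\mathcal R_n\ge\delta/2$. Since $\cE(c\log n)\le nN$, inequality \eqref{tv} allows $\delta$ to be a small multiple of $n^{-1/2}$.

(c) Apply Theorem \ref{thm:hide} with $\kappa/2$ in place of $\kappa$, and let $c$ be its constant. By \eqref{tail}, for every $a>0$ there is $a'\in(0,a)$ with the following property: if all earlier counts are below $a'\log n$, the next count is below $a\log n$ except with probability $n^{-2}$. Apply this $N$ times, starting from $a=c$. We obtain $c_\kappa$ such that $\lambda\le c_\kappa\log n$ implies $\cE(c\log n)\le N^2/n$. Then the right side of \eqref{tv} tends to zero for $\delta=n^{-\kappa/2}/N$, and $\mathcal R_n\ge\delta/2\ge n^{-\kappa}$.
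\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:days}]
We drop the index $i$. The \emph{past at day $u$} means $(Z_s,\epsilon_s,I_s)_{s\le u}$.

\emph{Step 1: growth of the conditional mean.}
Given the path $R$, the counts form a branching process in which a case on day $u$ has a $\mathrm{Poisson}(\omega_sR_{u+s})$ number of offspring on day $u+s$. The mean number of its descendants on day $t$ is
\[
\bar I_{u,t}=\sum_{u=t_0<\dots<t_m=t}\ \prod_{j=1}^m\omega_{t_j-t_{j-1}}R_{t_j},\qquad \bar I_{u,u}=1 .
\]
This formula shows that
\[
\bar I_{u,s}\bar I_{s,t}\le\bar I_{u,t},\qquad |\log\bar I_{u,t}|\le C(t-u),\qquad 0\le\frac{\partial\log\bar I_{u,t}}{\partial\log R_s}\le1 .
\]
Since $|\theta^*|<1$, changing one pair $(Z_s,\epsilon_s)$, or resetting $\log R_u$ to zero, changes $\log\bar I_{u,t}$ by at most a constant. Therefore $a_t=\E\log\bar I_{0,t}$ satisfies $a_{t+u}\ge a_t+a_u-C$, and $a_t/t$ converges to a finite limit $r$.

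A function of $t$ independent variables that changes by at most $C$ in each of them deviates from its mean by more than $z$ with probability at most $2\exp\{-2z^2/(C^2t)\}$ (McDiarmid, 1989). Hence
\begin{equation}\label{mcd}
\P\big(|\log\bar I_{u,u+t}-a_t|>z+C\ \big|\ \text{past at day }u\big)\le2e^{-cz^2/t}.
\end{equation}

\emph{Step 2: early days are small.}
Fix $\varepsilon\in(0,1/2)$, let $y\to\infty$, and put $t_0=(1-\varepsilon)r^{-1}\log y$. For $t\le t_0$, Markov's inequality and \eqref{mcd} give
\[
\P(I_t\ge y)\le\P(\bar I_{0,t}>y^{1-\varepsilon/2})+y^{-\varepsilon/2}\le y^{-c}.
\]
The event $\Lambda_t\ge y$ requires $I_s\ge y$ for some $s<t$. So, for some $c_\varepsilon>0$,
\begin{equation}\label{early}
\sum_{t\le t_0}\P(\Lambda_t\ge y)\le y^{-c_\varepsilon}.
\end{equation}

\emph{Step 3: late days are large if the outbreak survives.}
Suppose that $I_u\ge K$, and let $I'_t\le I_t$ count the descendants of $K$ of these cases. Write $I'_t-K\bar I_{u,t}$ as the sum of the Poisson innovations on days $u<s\le t$, weighted by $\bar I_{s,t}$. This gives
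\[
\var(I'_t\mid R)=K\sum_{s=u+1}^t\bar I_{u,s}\bar I_{s,t}^2\le K\bar I_{u,t}^2\sum_{s>u}\bar I_{u,s}^{-1}.
\]
By \eqref{mcd} and $r>0$, the last series is bounded in probability, uniformly in $u$ and in the past. Chebyshev's inequality and \eqref{mcd} now give
\begin{equation}\label{grow}
\P\big(I_{u+t}\ge Ke^{(1-\varepsilon)rt}\ \big|\ \text{past at day }u\big)\to1\quad\text{as }K,t\to\infty,
\end{equation}
uniformly in $u$ and on the event $I_u\ge K$.

While all counts are below $K$, the conditional probability that no further case occurs is bounded below, because $\omega$ has finite support. By L\'evy's zero-one law, a surviving outbreak therefore reaches every level $K$ almost surely. Also, every level is reached with positive probability. Apply \eqref{grow} on the first day with at least $K$ cases, and use $\limsup_t\P(I_t>0)\le p$. Taking one large $K$ shows that $p>0$. Letting $K\to\infty$ shows that $\P(I_t\ge e^{(1-2\varepsilon)rt})\to p$. Finally, $\Lambda_{t+1}\ge\omega_1I_t$, and $\Lambda_t$ is eventually zero after extinction. Since $\varepsilon$ is arbitrary, we conclude that for every $\varepsilon>0$,
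\begin{equation}\label{late}
\sup_{t\ge(1+\varepsilon)r^{-1}\log y}\big|\P(\Lambda_t\ge y)-p\big|\to0\qquad(y\to\infty).
\end{equation}

\emph{Step 4: conclusion.}
The pair $(Z_t,\epsilon_{t-1})$ is independent of $\Lambda_{t-1}$ and of the bounded variable $\log R_{t-1}-\epsilon_{t-1}$. Condition on the latter two variables, and take a unit vector $(a^T,b)^T$. The second moment of $a^TZ_t+b\log R_{t-1}$ is at least $b^2\var(\epsilon_{t-1})$. When $|b|$ is small it is also bounded below by a constant, because $\E Z_tZ_t^T$ is nonsingular. Thus $J\succeq c\cE\,\Id$.

Suppose that $T>1/r$. Apply \eqref{early} and \eqref{late} with $y=c\log n$, and let $\varepsilon\to0$. For every fixed $c>0$ we obtain
\[
\cE(c\log n)=\{1+o(1)\}\,np\,(N-r^{-1}\log\log n).
\]
This is of order $nN\ge N^2n^{1/2}$. All hypotheses of Theorems \ref{thm:upper} and \ref{thm:eff} hold, which proves (a).

Suppose that $T<1/r$, and fix $\varepsilon<\min(1/2,1-rT)$. By \eqref{early}, $\cE(c\log n)=O\{n(\log n)^{-c_\varepsilon}\}$ for every fixed $c>0$. Theorem \ref{thm:hide} then gives the impossibility statement in (b), with exponent $c_\varepsilon/4$.

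For the upper bound in (b), put $K=\lceil L^{1-rT/2}\rceil$. The Poisson probabilities give $\P(I_1\ge K)\ge e^{-CK\log K}=n^{-o(1)}$. Given $I_1\ge K$, relation \eqref{grow} with $\varepsilon=1/4$ shows that $\Lambda_{N-1}\ge L$ with probability tending to one. Hence $\cE=n^{1-o(1)}$, and Theorem \ref{thm:upper} completes the proof.
\end{proof}

\end{document}
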